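\documentclass[11pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb,amsfonts,bm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
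\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\hX}{\widehat{\mathbf{X}}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\btheta}{\bm{\theta}}

\begin{document}

\title{The price of learning from forward passes in the linear regression model with non-Gaussian design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forward gradient descent learns from one directional derivative per sample. In linear regression with $d$ parameters, $k$ samples and Gaussian design, the best rate for such methods is $d^2/k,$ compared with $d/k$ for stochastic gradient descent. We ask which property of the design causes the additional factor $d.$ For i.i.d.\ covariates with four moments, the minimax rate over all forward methods is $d^2/k$ as soon as the distribution has an absolutely continuous part, and $d/k$ if it is discrete. For sub-Gaussian mixtures of a discrete distribution and a bounded density with weight $p,$ and $m$ directional derivatives per sample, the minimax rate is $(d/k)(1+pd/m).$ The factor $d$ is thus replaced by the R\'enyi information dimension $pd$ of the covariate vector. The lower bounds hold for exact arithmetic and rest on a dimension-free inequality for the variance explained by arbitrary noiseless linear measurements. The upper bounds are attained by forward gradient descent with a nonlinear decoder. We also find the minimax rate for blurred binary covariates and show that both extreme rates occur among singular continuous distributions.
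\end{abstract}

\section{Introduction}

Backpropagation needs a backward pass through the network, and it is doubtful that the brain has a mechanism of this kind \cite{Lillicrap}. Learning rules that only run the network forward avoid the difficulty, but they extract less from each training sample. Statistical theory should say how many additional samples this costs, and on which features of the data the cost depends.

The basic rule of this type is forward gradient descent \cite{Baydin,Ren}. Bos and Schmidt-Hieber \cite{BSH} proved that it converges with rate $d^2\log(d)/k$ in the linear regression model with $d$ parameters, $k$ samples and Gaussian design. Stochastic gradient descent (SGD) has rate $d/k.$ Schmidt-Hieber and Koolen \cite{SHK} showed, also for Gaussian design, that $d^2/k$ is a lower bound for all methods that query each sample twice. For bounded designs, Dexheimer and Schmidt-Hieber \cite{DSH} obtained the rate $d^2/((m\wedge d)k)$ with $m$ updates per sample, and faster rates if the covariates lie in a linear subspace.

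The risk of forward gradient descent depends on the design only through its first four moments. This suggests that the factor $d$ is the price of the missing backward pass for every well-conditioned design. The lower bound of \cite{SHK}, however, uses that the observations are jointly Gaussian. The inputs of a biological neuron are far from Gaussian. Spikes are binary, and most inputs are silent at any given time \cite{OF}. Is the factor $d$ a property of forward passes or a property of the Gaussian distribution?

We show that the price is determined by the \emph{number of continuous covariates} in a sample. Suppose that the covariates are independent, and that each is drawn from a bounded density with probability $p$ and from a discrete distribution otherwise. Under a tail condition, the minimax rate over all methods that observe the loss and $m$ directional derivatives per sample is
\begin{equation}\label{eq.intro}
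    \frac dk\Big(1+\frac{pd}{m}\Big),
\end{equation}
see Theorem \ref{T.rates}. For fixed $p>0,$ this proves that the rate of \cite{DSH} is optimal far beyond the Gaussian case, for instance for the uniform design used in their simulations. For discrete or sparse inputs, forward gradient descent can be suboptimal by a factor as large as $d.$

The main work lies in the lower bound. A directional derivative is a real number, and a direction whose entries have very different magnitudes can pack many covariates into its digits. One therefore has to control all directions and all ways of decoding, without help from measurement noise. Theorem \ref{T.compression} does this.

Section \ref{S.schemes} defines the class of methods, introduces a decoded version of forward gradient descent and discusses related ideas. Section \ref{S.results} contains the convergence rates. All proofs are collected in Section \ref{S.proofs}.

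\textbf{Notation:} Bold letters stand for vectors, $\|\cdot\|_2$ is the Euclidean norm and $\bI_d$ is the identity matrix. For symmetric matrices, $\preceq$ is the Loewner order, $\lambda_{\min}$ the smallest eigenvalue and $\Gamma^+$ the pseudoinverse of $\Gamma.$ We write $a\wedge b$ and $a\vee b$ for minimum and maximum, and $a\asymp b$ if $a/b$ is bounded above and below by positive constants. A distribution $\mu$ on $\R$ is \emph{standardized} if it has mean zero and variance one, \emph{discrete} if it is carried by a countable set, and \emph{$K$-sub-Gaussian} if $\int e^{tx}\,d\mu(x)\leq e^{K^2t^2/2}$ for all $t.$ Its characteristic function is $\widehat\mu.$ A set $\mA\subset\R$ is symmetric if $\mA=-\mA.$

\section{Forward schemes and decoded forward gradient descent}\label{S.schemes}

Let $(\bX_1,Y_1),(\bX_2,Y_2),\ldots\in\R^d\times\R$ be the training data and let $L_k(\btheta)=\tfrac12(Y_k-\bX_k^\top\btheta)^2.$ Given a point $\bw$ and a vector $\bv,$ called the tangent, one forward pass returns both $L_k(\bw)$ and $\bv^\top\nabla L_k(\bw),$ see Figure 1 in \cite{BSH}.

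A \emph{forward scheme with $m\geq1$ tangents} chooses in step $k$ a point $\bw_k\in\R^d$ and a matrix $V_k\in\R^{m\times d},$ whose rows are the tangents. Both may depend measurably on earlier observations and on exogenous randomness. The scheme then observes
\begin{equation}\label{eq.obs}
    L_k(\bw_k)\quad\text{and}\quad V_k\nabla L_k(\bw_k)=-(Y_k-\bX_k^\top\bw_k)V_k\bX_k.
\end{equation}
After $k$ steps it returns an estimator $\widehat\btheta_k$ based on everything it has seen. Memory and computation are not restricted. If the loss is nonzero, \eqref{eq.obs} determines $(Y_k-\bX_k^\top\bw_k,V_k\bX_k)$ up to a common sign. It then also determines $L_k$ on the whole affine space through $\bw_k$ spanned by the tangents. Hence the method of \cite{DSH} with $m$ updates per sample is a forward scheme with $m$ tangents.

All our upper bounds use one update rule. Let $(V_k,D_k),$ $k\geq 1,$ be i.i.d.\ and independent of the data, where $D_k:\R^m\to\R^d$ is an odd function. \emph{Decoded forward gradient descent} is the recursion
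\begin{equation}\label{eq.update}
    \btheta_k=\btheta_{k-1}-\alpha_k\sqrt{2L_k(\btheta_{k-1})}\;D_k\bigg(\frac{V_k\nabla L_k(\btheta_{k-1})}{\sqrt{2L_k(\btheta_{k-1})}}\bigg),
\end{equation}
with no update if the loss vanishes. Since $D_k$ is odd, this is the same as
\begin{equation}\label{eq.update2}
    \btheta_k=\btheta_{k-1}+\alpha_k\big(Y_k-\bX_k^\top\btheta_{k-1}\big)\hX_k,\qquad \hX_k:=D_k(V_k\bX_k).
\end{equation}
One can view $\hX_k$ as a reconstruction of $\bX_k$ from $m$ linear measurements. Perfect reconstruction gives SGD. Ordinary forward gradient descent uses one tangent $\bxi_k\sim\mN(0,\bI_d)$ and the linear decoder $D_k(z)=z\bxi_k,$ for which the value of the loss cancels in \eqref{eq.update}.

A nonlinear decoder can do better. Fix a finite symmetric set $\mA_0$ of frequent covariate values, a tolerance $\eta>0$ below half the smallest gap in $\mA_0,$ and a base $\beta\geq2.$ Select a list $W_1,\ldots,W_n$ of coordinates of the covariate vector and choose the tangent that measures $z_1=\sum_{i=1}^n\beta^{1-i}W_i.$ The \emph{digit decoder} proceeds for $i=1,\ldots,n$ as follows.
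\begin{enumerate}
    \item[(D1)] If $|z_i-x|\leq\eta$ for some $x\in\mA_0,$ report $x$ for $W_i$ and set $z_{i+1}=\beta(z_i-x).$
    \item[(D2)] Otherwise, report $z_i$ for $W_i$ and stop.
\end{enumerate}
As an example, take $\mA_0=\{-1,0,1\},$ $\eta=0.02,$ $\beta=100$ and the covariates $(1,0,0.37,0.52).$ Then $z_1=1.00003752$ and the decoder reports $1,$ $0$ and $0.3752.$ In general, it reads the list up to and including the first entry outside $\mA_0.$ The digits of that entry hide everything behind it. Occasional decoding errors do little harm, since $\hX_k$ in \eqref{eq.update2} remains independent of the regression noise.

The decoder needs tangents with a large dynamic range, and we do not propose it as a biological mechanism. Its purpose is to show what a forward pass contains. The effect of limited resolution is quantified in Theorem \ref{T.blur}.

Several ingredients are familiar from other settings. That one exact linear measurement can determine a discrete vector is folklore, see \cite{WV12,GZ}. Wu and Verd\'u \cite{WV10,WV12} showed that about $pd$ linear measurements are necessary and sufficient to recover the \emph{entire} vector in the mixture model behind \eqref{eq.intro}. Structured derivatives have been recovered from several directional derivatives or finite differences for sparse Jacobians \cite{CPR}, sparse gradients \cite{ZORO} and gradients of low rank \cite{Allen}. Regression from a few observed coordinates per sample is studied in \cite{CSS}. Our question concerns the regime in which the number of tangents is too small for recovery. What matters there is how much of the covariate vector the best possible tangents still reveal.

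\section{Minimax rates in the linear regression model}\label{S.results}

The pairs $(\bX_k,Y_k)$ are i.i.d.\ with
\begin{equation*}
    Y_k=\bX_k^\top\btheta_\star+\epsilon_k,
\end{equation*}
where $\epsilon_k\sim\mN(0,1)$ is independent of $\bX_k.$ The upper bounds only use that the noise is standardized. We write $\bX=(X_1,\ldots,X_d)^\top$ for a generic covariate vector, assume $\E\|\bX\|_2^4<\infty$ throughout, and set $\Sigma=\E[\bX\bX^\top].$ The design is a \emph{product design with marginal $\mu$} if $X_1,\ldots,X_d$ are i.i.d.\ with standardized distribution $\mu.$ The minimax risk is
\begin{equation*}
    \mR_k(m):=\inf\ \sup_{\|\btheta_\star\|_2\leq1}\E\big[\|\widehat\btheta_k-\btheta_\star\|_2^2\big].
\end{equation*}
The infimum runs over all forward schemes with $m$ tangents, which may depend on the design distribution.

Ordinary forward gradient descent cannot profit from the design. If $\Sigma=\bI_d,$ then $\E[\|\bxi_k\bxi_k^\top\bX\|_2^2\,|\,\bX]=(d+2)\|\bX\|_2^2$ and Jensen's inequality show that its mean squared error $e_k$ satisfies $e_k\geq(1-\alpha_k)^2e_{k-1}+\alpha_k^2d(d+2).$ Minimizing over $\alpha_k$ gives
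\begin{equation}\label{eq.fgd}
    e_k\geq\Big(\frac1{e_0}+\frac{k}{d(d+2)}\Big)^{-1}
\end{equation}
for all deterministic learning rates.

For general forward schemes, the relevant quantity is the variance that can be explained by $r$ linear measurements,
\begin{equation*}
    \Lambda_r:=\sup_{A\in\R^{r\times d}}\E\Big[\big\|\E[\bX\,|\,A\bX]\big\|_2^2\Big].
\end{equation*}
For product designs, $\Lambda_r\leq d.$ For the standard Gaussian design, $\Lambda_r=r\wedge d.$

\begin{Theorem}\label{T.reduction}
For every design and all $k,m\geq1,$
\begin{equation}\label{eq.lower}
    \mR_k(m)\geq\frac{d^2}{k\Lambda_{m+1}+\pi^2d^2}.
\end{equation}
If $\Sigma\neq0$ and the distribution of $\bX$ is invariant under permutations and sign changes of the coordinates, then also $\limsup_{k\to\infty}k\mR_k(m)\leq d^2/\Lambda_m.$
\end{Theorem}

The additional measurement in \eqref{eq.lower} is the residual. The next result is an upper bound for finite $k.$ It needs neither independence nor symmetry, and the covariates do not have to be centered.

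\begin{Theorem}[Mean squared error]\label{T.upper}
Let $\mA\subset\R$ be countable and symmetric, and let $N$ be the number of coordinates of $\bX$ outside $\mA.$ Assume that $\Sigma$ is positive definite and that, for some $s\geq1$ and $\kappa>0,$
\begin{equation*}
    \E\big[N\bX\bX^\top\big]\preceq s\Sigma,\qquad \E\big[\|\bX\|_2^2\,\bX\bX^\top\big]\preceq\kappa\tr(\Sigma)\bI_d.
\end{equation*}
For every $m\geq 1$ and $\rho>0,$ there are tangents, decoders and learning rates such that \eqref{eq.update} satisfies, whenever $\|\btheta_0-\btheta_\star\|_2\leq\rho$ and for all $k\geq1,$
\begin{equation*}
    \E\big[\|\btheta_k-\btheta_\star\|_2^2\big]\leq\rho^2e^{-k/(\kappa T)}+\frac Tk,\qquad T:=40\Big(1+\frac{2s}m\Big)\frac{\tr(\Sigma)}{\lambda_{\min}^2(\Sigma)}.
\end{equation*}
\end{Theorem}

Suppose that $\kappa$ and the eigenvalues of $\Sigma$ are of order one. The choice $s=d$ is always allowed and gives the rate of \cite{DSH}. If at most $s$ covariates per sample are nonzero, then $\mA=\{0\}$ and a single tangent give the rate $sd/k.$ The initial phase, of length $d^2\log(d)$ in \cite{BSH} when $\rho^2\asymp d,$ shortens to $sd\log(d).$ For instance, $s$ is bounded for regression on a B-spline basis of fixed order. Since $\Sigma$ has full rank, these gains are not covered by the adaptation to subspaces in \cite{DSH}.

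If a fraction $p$ of the covariates is continuous, the digit decoder reads about $1/p$ of them per tangent. The following theorem limits what any other choice of tangents and decoder can achieve.

\begin{Theorem}\label{T.compression}
Consider a product design with marginal $\mu.$
\begin{enumerate}
    \item[(i)] If the absolutely continuous part of $\mu$ is nonzero, then $\Lambda_2$ is bounded by a constant that depends only on $\mu.$
    \item[(ii)] Let $\mu$ be $K$-sub-Gaussian and $\mu\geq p\nu,$ where $p\in(0,1]$ and $\nu$ is a probability distribution with a density bounded by $1/\delta.$ Then, for all $r$ and $d,$
    \begin{equation}\label{eq.compression}
        \Lambda_r\leq\frac rp\big(1+2\sqrt{p\ell}\,\big)^2,\qquad \ell:=K^2\log\Big(\frac{137}{p\delta^2}\Big).
    \end{equation}
\end{enumerate}
\end{Theorem}

No smoothness of the density is required, and the remainder $\mu-p\nu$ may be singular. Results on the approximate linearity of conditional means \cite{HL,Leeb} hold for most projections, whereas $\Lambda_r$ is a supremum over all of them. The converse in \cite{WV10} rules out exact recovery for $r<pd$ but does not bound the explained variance. Entropy arguments in which the continuous part of a signal acts as noise appear in \cite{RG} for support recovery with random matrices.

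Combining the three theorems gives the main result.

\begin{Theorem}[Minimax rates]\label{T.rates}
Consider a product design with marginal $\mu.$
\begin{enumerate}
    \item[(i)] With constants depending only on $\mu,$
    \begin{equation*}
        \mR_k(1)\asymp
        \begin{cases}
            1\wedge d/k, &\text{if $\mu$ is discrete,}\\
            1\wedge d^2/k, &\text{if $\mu$ has a nonzero absolutely continuous part.}
        \end{cases}
    \end{equation*}
    In the first case, $k\mR_k(1)\to d$ as $k\to\infty.$
    \item[(ii)] Let $\mu=(1-p)\mu_0+p\nu$ be $K$-sub-Gaussian, with $\mu_0$ discrete and $p,\nu,\ell$ as in Theorem \ref{T.compression}(ii). If $p\ell\leq C_0$ and $\E[X_1^4]\leq C_0d,$ then
    \begin{equation*}
        \mR_k(m)\asymp1\wedge\frac dk\Big(1+\frac{pd}m\Big)
    \end{equation*}
    for all $k,m\geq1,$ with constants depending only on $C_0.$
    \item[(iii)] If, in addition to the assumptions in (ii), $\mu$ is symmetric and $m\leq d,$ then all limit points of $k\mR_k(m)$ as $k\to\infty$ lie between
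    \begin{equation*}
        \frac{pd^2}{(m+1)(1+2\sqrt{p\ell})^2}\qquad\text{and}\qquad\frac{pd^2}{m\big(1-(1-p)^{\lfloor d/m\rfloor}\big)}.
    \end{equation*}
\end{enumerate}
\end{Theorem}

The number $pd$ is the information dimension of $\bX$ in the sense of R\'enyi \cite{Renyi}. By (ii), it is also the order of the number of tangents needed to match the rate of SGD.

Part (ii) holds uniformly in $p$ in two natural situations. The first is that $K$ and $\delta$ are fixed. Then $p\ell$ is bounded and tends to zero with $p.$ If $p\to0,$ $m\to\infty$ and $pd/m\to\infty,$ both bounds in (iii) are $(1+o(1))pd^2/m.$ Thus \eqref{eq.intro} has the correct leading constant in this regime.

The second situation is that of sparse inputs. Let $X_j=B_jW_j/\sqrt p,$ where $B_j$ is Bernoulli$(p)$ and $W_j$ is independent of $B_j$ with a fixed standardized sub-Gaussian distribution that has a bounded density. One can take $K^2$ and $\delta^2$ of order $1/p,$ so that $p\ell$ is again bounded. If the expected number $s=pd$ of active inputs is at least one, the minimax rate with one tangent is $sd/k.$ The dependence on $s$ in Theorem \ref{T.upper} is therefore optimal, and by \eqref{eq.fgd}, ordinary forward gradient descent loses a factor $d/s.$

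By (i), an arbitrarily small amount of input noise moves a binary design from one rate to the other. The next theorem describes the transition. The case $\delta=1$ is the Gaussian design.

\begin{Theorem}[Limited resolution]\label{T.blur}
Let $\delta\in(0,1]$ and $X_j=\sqrt{1-\delta^2}\,U_j+\delta G_j,$ with uniform random signs $U_j$ and standard normal $G_j,$ all independent. With universal constants,
\begin{equation*}
    \mR_k(m)\asymp1\wedge\frac dk\Big(1+\frac{d}{m\log(e/\delta)}\Big).
\end{equation*}
\end{Theorem}

Each tangent thus yields about one covariate per bit of resolution. With one tangent, the rate of SGD is attained only if $\delta$ is exponentially small in $d.$

It remains to consider singular distributions with a continuous part. Here the information dimension no longer determines the rate.

\begin{Theorem}[Singular designs]\label{T.singular}
Consider a product design with symmetric marginal $\mu.$
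\begin{enumerate}
    \item[(i)] If $\limsup_{t\to\infty}|\widehat\mu(t)|=1,$ then $k\mR_k(1)\to d$ as $k\to\infty,$ for every $d.$
    \item[(ii)] For Lebesgue almost every $\omega\in(0,1/2)$ the following holds. If $\mu$ is the standardized distribution of $\sum_{i\geq0}\pm\omega^i$ with independent uniform signs, then $\mR_k(1)\asymp1\wedge d^2/k,$ with constants depending only on $\omega.$
\end{enumerate}
\end{Theorem}

The Cantor distributions in (ii) have dimension $\log(2)/\log(1/\omega),$ which can be arbitrarily small. For an example of (i), sum $\pm2^{-i}$ over all positive integers $i$ outside the intervals $(n^3,n^3+n],$ $n\geq1,$ and standardize. The sum lies within $2^{-n^3-n}$ of the lattice $2^{-n^3}\mathbb{Z},$ so (i) applies. The omitted digits have density zero. Hence this design has information dimension $d,$ and yet forward passes are asymptotically as efficient as full gradients.

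Two questions are left open. We have no criterion that classifies all singular distributions. Moreover, our lower bounds allow the tangents to depend on all earlier samples, but not on directional derivatives already observed for the current sample. We do not know whether such feedback can improve \eqref{eq.intro}.

\section{Proofs}\label{S.proofs}

\subsection{Proof of Theorem \ref{T.reduction}}

The following lemma is a version of the second moment recursion in \cite{BSH} for a general reconstruction $\hX=D(V\bX).$

\begin{Lemma}\label{L.sgd}
Suppose that $\lambda,a,b>0$ satisfy, for all unit vectors $\be,$
\begin{equation}\label{eq.conditions}
    \E\big[(\be^\top\hX)(\be^\top\bX)\big]\geq\lambda,\qquad\E\big[\|\hX\|_2^2\big]\leq a,\qquad\E\big[\|\hX\|_2^2(\be^\top\bX)^2\big]\leq b.
\end{equation}
For every $\rho>0$ there are deterministic learning rates such that, whenever $\|\btheta_0-\btheta_\star\|_2\leq\rho,$ the iterates \eqref{eq.update} satisfy for all $k\geq1$ and $\zeta\in(0,1),$
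\begin{equation*}
    \E\big[\|\btheta_k-\btheta_\star\|_2^2\big]\leq\rho^2e^{-\zeta\lambda^2k/b}\vee\frac{a}{(1-\zeta)\lambda^2k}.
\end{equation*}
In particular, $\mR_k(m)\leq 2(a\vee b)/(\lambda^2k)$ and $\limsup_kk\mR_k(m)\leq a/\lambda^2.$
\end{Lemma}

\begin{proof}
Let $e_k$ be the mean squared error. In \eqref{eq.update2}, the residual is $\bX_k^\top(\btheta_\star-\btheta_{k-1})+\epsilon_k,$ and $\epsilon_k,$ $(\bX_k,\hX_k)$ and $\btheta_{k-1}$ are independent. Expanding the square gives
\begin{equation*}
    e_k\leq(1-2\alpha_k\lambda+\alpha_k^2b)e_{k-1}+\alpha_k^2a
\end{equation*}
for $\alpha_k\geq 0.$ Jensen's inequality yields $\lambda^2\leq b,$ so the bracket is nonnegative. Define
\begin{equation*}
    r_0=\rho^2,\qquad\alpha_k=\frac{\lambda r_{k-1}}{a+br_{k-1}},\qquad r_k=r_{k-1}-\frac{\lambda^2r_{k-1}^2}{a+br_{k-1}}>0.
\end{equation*}
By induction, $e_k\leq r_k.$ The function $x\mapsto(a+bx)/x^2$ is decreasing, so its integral over $[r_k,r_{k-1}]$ is at least $\lambda^2.$ Summing gives $a/r_k+b\log(\rho^2/r_k)\geq\lambda^2k.$ Therefore the first summand is at least $(1-\zeta)\lambda^2k$ or the second is at least $\zeta\lambda^2k.$ This proves the main bound. For the last two claims take $\btheta_0=0$ and $\rho=1.$ Then use $\zeta=1/2$ and $e^{-x}\leq1/x,$ or let first $k\to\infty$ and then $\zeta\to0.$
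\end{proof}

\begin{proof}[Proof of Theorem \ref{T.reduction}]
The lower bound follows the van Trees argument \cite{GL}, with a bound on the trace of the Fisher information as in \cite{BHO}. Draw $\btheta_\star$ from the density $q(\btheta)=\prod_j\sqrt d\cos^2(\pi\sqrt d\,\theta_j/2)$ on $[-d^{-1/2},d^{-1/2}]^d.$ This cube lies in the unit ball, and $\bS_0:=\nabla\log q(\btheta_\star)$ satisfies $\E\|\bS_0\|_2^2=\pi^2d^2.$ Projecting onto the unit ball, we may assume that $\widehat\btheta_k$ is bounded. It is a function of the full data and the exogenous randomness. Integration by parts in $\btheta_\star,$ applied to the joint density with the full data, gives
\begin{equation}\label{eq.ibp}
    \E\Big[(\widehat\btheta_k-\btheta_\star)^\top\Big(\bS_0+\sum_{i=1}^k\epsilon_i\bX_i\Big)\Big]=d.
\end{equation}
Let $\mH_i$ be generated by $\btheta_\star,$ the exogenous randomness and the observations of the first $i$ steps. Put $\bS_i=\E[\epsilon_i\bX_i\,|\,\mH_i].$ Later observations are determined by $\mH_i$ and by $(\bX_l,\epsilon_l)_{l>i},$ and the latter are independent of $(\mH_i,\bX_i,\epsilon_i).$ Hence $\E[\epsilon_i\bX_i\,|\,\mH_k]=\bS_i,$ and $\epsilon_i\bX_i$ can be replaced by $\bS_i$ in \eqref{eq.ibp}. Since $\E[\bS_i\,|\,\mH_{i-1}]=0,$ the vectors $\bS_0,\ldots,\bS_k$ are orthogonal in $L^2.$ By the Cauchy--Schwarz inequality,
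\begin{equation*}
    d^2\leq\E\big[\|\widehat\btheta_k-\btheta_\star\|_2^2\big]\Big(\pi^2d^2+\sum_{i=1}^k\E\|\bS_i\|_2^2\Big).
\end{equation*}
Let $A_i$ be the matrix $V_i$ with the additional row $(\btheta_\star-\bw_i)^\top.$ It is $\mH_{i-1}$-measurable, and the $i$-th observation is a function of $(\epsilon_i,A_i\bX_i).$ As $\mH_{i-1},$ $\epsilon_i$ and $\bX_i$ are independent, Jensen's inequality gives
\begin{equation*}
    \E\|\bS_i\|_2^2\leq\E\Big[\epsilon_i^2\,\big\|\E[\bX_i\,|\,\mH_{i-1},A_i\bX_i]\big\|_2^2\Big]\leq\Lambda_{m+1}.
\end{equation*}
This proves \eqref{eq.lower}.

For the upper bound, fix $A\in\R^{m\times d}$ and let $g(\bz)=\E[\bX\,|\,A\bX=\bz].$ Since $\bX$ and $-\bX$ have the same distribution, $g$ can be chosen odd. Suppose that $\Lambda:=\E\|g(A\bX)\|_2^2>0.$ Draw a uniform signed permutation matrix $P$ and take $V=AP$ and $D=P^\top g.$ By invariance,
\begin{equation*}
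    \E\big[\hX\bX^\top\big]=\E\Big[P^\top\,\E\big[g(A\bX)\bX^\top\big]P\Big]=\frac{\Lambda}{d}\bI_d.
\end{equation*}
Thus \eqref{eq.conditions} holds with $\lambda=\Lambda/d,$ $a=\Lambda$ and $b=\E\|\bX\|_2^4.$ Lemma \ref{L.sgd} gives $\limsup_kk\mR_k(m)\leq d^2/\Lambda.$ Now optimize over $A.$
\end{proof}

\subsection{Proof of Theorem \ref{T.upper}}

For $\bw\in\R^n$ define $h_1(\bw),h_2(\bw)\in\R^n$ by
\begin{equation*}
    h_1(\bw)_i=w_i\one(w_1,\ldots,w_i\in\mA),\qquad h_2(\bw)_i=w_i\one(w_1,\ldots,w_{i-1}\in\mA,\ w_i\notin\mA).
\end{equation*}
Let $D^{(1)}(z_1)$ and $D^{(2)}(z_1)$ be the vectors of values reported by the digit decoder under (D1) and (D2), with zeros elsewhere. Both are odd functions of $z_1.$

\begin{Lemma}\label{L.digits}
Let $\bW$ be a random vector in $\R^n$ with finite fourth moments and let $z_1=\sum_i\beta^{1-i}W_i.$ The parameters $\mA_0\subset\mA,$ $\eta$ and $\beta$ can be chosen such that $\E\|D^{(l)}(z_1)-h_l(\bW)\|_2^4$ is arbitrarily small for both $l=1$ and $l=2.$
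\end{Lemma}

\begin{proof}
Let $M\geq1,$ $\eta\leq1$ and $\beta=2M/\eta.$ Consider the event that $\|\bW\|_\infty\leq M$ and that every $W_i$ either lies in $\mA_0,$ or lies outside $\mA$ at distance more than $2\eta$ from $\mA_0.$ On this event, if $W_1,\ldots,W_{i-1}$ have been reported exactly under (D1), then $|z_i-W_i|\leq M/(\beta-1)\leq\eta.$ By induction, $D^{(1)}(z_1)=h_1(\bW)$ and $\|D^{(2)}(z_1)-h_2(\bW)\|_2\leq\eta.$

Without any condition, $|z_1|\leq2\|\bW\|_\infty$ and $|z_i|\leq\beta\eta=2M$ for $i\geq2.$ So every entry of the two error vectors is at most $4(M\vee\|\bW\|_\infty)$ in absolute value. Up to a factor depending on $n,$ their fourth moments are therefore bounded by
\begin{equation*}
    \E\big[\|\bW\|_\infty^4\one(\|\bW\|_\infty>M)\big]+M^4\sum_{i=1}^n\Big(\PP(W_i\in\mA\setminus\mA_0)+\PP\big(0<\dist(W_i,\mA_0)\leq2\eta\big)\Big)+\eta^4.
\end{equation*}
Choose first $M$ large, then $\mA_0$ large, and finally $\eta$ small.
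\end{proof}

\begin{proof}[Proof of Theorem \ref{T.upper}]
Let $u=1/(2s)\leq1/2.$ To construct one tangent, draw independent uniform variables $U_1,\ldots,U_d$ on $[0,1]$ and list the coordinates with $U_j\leq u$ in increasing order of $U_j.$ Apply the digit decoder to this list. Multiply the value reported for $X_j$ by $1/(1-U_j)$ if it was obtained under (D1). Coordinates without a reported value are set to zero. Repeat this independently for the $m$ tangents, and let $\hX$ be the sum of the $m$ resulting vectors.

There are finitely many possible lists. By Lemma \ref{L.digits}, $\hX$ can be made arbitrarily close in $L^4$ to the sum $\overline\bH$ of $m$ copies, conditionally independent given $\bX,$ of the vector $\bH$ with entries
\begin{equation*}
    H_j=\frac{X_j}{(1-U_j)^{\one(X_j\in\mA)}}\,\one\big(U_j\leq u,\ U_j<U_i\text{ for all }i\neq j\text{ with }X_i\notin\mA\big).
\end{equation*}
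The number of indices $i$ in the indicator is $N$ if $X_j\in\mA,$ and $N-1$ otherwise. The weight compensates for this difference. In both cases,
\begin{equation*}
    \E[H_j\,|\,\bX]=c(N)X_j,\qquad\E[H_j^2\,|\,\bX]\leq2c(N)X_j^2,\qquad c(x):=\int_0^u(1-t)^{x-1}\,dt.
\end{equation*}
Since $c(N)\leq2u,$
\begin{equation}\label{eq.second}
    \E\big[\|\overline\bH\|_2^2\,\big|\,\bX\big]\leq\big(2mc(N)+m^2c(N)^2\big)\|\bX\|_2^2\leq4mu(1+mu)\|\bX\|_2^2.
\end{equation}
The function $c$ is convex and decreasing, and $c(s)\geq\int_0^u(1-st)\,dt=3u/4.$ For a unit vector $\be,$ the mean of $N$ under the probability measure with density $(\be^\top\bX)^2/\be^\top\Sigma\be$ is at most $s.$ Jensen's inequality for this measure gives
\begin{equation}\label{eq.first}
    \E\big[(\be^\top\overline\bH)(\be^\top\bX)\big]=m\E\big[c(N)(\be^\top\bX)^2\big]\geq mc(s)\,\be^\top\Sigma\be\geq\tfrac34mu\lambda_{\min}(\Sigma).
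\end{equation}
By H\"older's inequality, the three expectations in \eqref{eq.conditions} are continuous in $\hX\in L^4,$ uniformly in $\be.$ For a sufficiently accurate decoder, \eqref{eq.second} and \eqref{eq.first} thus imply \eqref{eq.conditions} with
\begin{equation*}
    \lambda=\tfrac12mu\lambda_{\min}(\Sigma),\qquad a=5mu(1+mu)\tr(\Sigma),\qquad b=\kappa a.
\end{equation*}
As $2a/\lambda^2=T,$ the claim follows from Lemma \ref{L.sgd} with $\zeta=1/2.$
\end{proof}

\subsection{Proof of Theorem \ref{T.compression}}

The measurements are noiseless, so we let some of the covariates act as noise for the others. The first lemma bounds what can be learned through noise with a bounded density.

\begin{Lemma}\label{L.mask}
Let $\bW$ have i.i.d.\ standardized coordinates, let $\bb_j\in\R^q$ be deterministic and put $t=\sum_j\|\bb_j\|_2^2.$ Let $\bQ$ be a centered random vector in $\R^q$ with finite fourth moments, independent of $\bW,$ whose density is bounded by $M^q.$ Put $\bZ=\sum_j\bb_jW_j+\bQ.$
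\begin{enumerate}
    \item[(a)] If $q\leq2,$ then $\E\|\E[\bW|\bZ]\|_2^2\leq C(1+t),$ where $C$ depends only on upper bounds for $M,$ $\E[W_1^4]$ and $\E\|\bQ\|_2^4.$
    \item[(b)] If $W_1$ is $K$-sub-Gaussian, then
    \begin{equation*}
        \E\big\|\E[\bW|\bZ]\big\|_2^2\leq K^2q\log\Big(2\pi eM^2\,\frac{\E\|\bQ\|_2^2+t}{q}\Big).
    \end{equation*}
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Let $f$ be the density of $\bZ.$ By Bayes' formula, the distribution of $\bW$ given $\bZ=\bz$ has density at most $M^q/f(\bz)$ with respect to the distribution of $\bW.$ For every unit vector $\be,$ we have $\E[(\be^\top\bW)^4]\leq3\vee\E[W_1^4],$ and so
\begin{equation*}
    \big(\be^\top\E[\bW|\bZ=\bz]\big)^4\leq\E\big[(\be^\top\bW)^4\,\big|\,\bZ=\bz\big]\leq C/f(\bz).
\end{equation*}
Take the supremum over $\be$ and integrate. With $C$ changing from line to line,
\begin{equation*}
    \E\big\|\E[\bW|\bZ]\big\|_2^2\leq C\int\sqrt{f}\leq C\Big(\int_{\R^q}\frac{d\bz}{1+\|\bz\|_2^4}\Big)^{1/2}\big(1+\E\|\bZ\|_2^4\big)^{1/2}.
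\end{equation*}
The integral is finite for $q\leq2,$ and $\E\|\bZ\|_2^4\leq C(1+t^2).$

(b) Let $\mathrm{KL}(\bz)$ be the Kullback--Leibler divergence of the distribution of $\bW$ given $\bZ=\bz$ from the distribution of $\bW.$ The Donsker--Varadhan inequality gives $\by^\top\E[\bW|\bZ=\bz]\leq\mathrm{KL}(\bz)+K^2\|\by\|_2^2/2$ for all $\by.$ Hence $\|\E[\bW|\bZ=\bz]\|_2^2\leq2K^2\mathrm{KL}(\bz).$ The mean of $\mathrm{KL}(\bZ)$ is the mutual information $h(\bZ)-h(\bQ),$ where $h$ is the differential entropy. The density bound gives $h(\bQ)\geq-q\log M.$ The Gaussian maximum entropy bound gives $h(\bZ)\leq\frac q2\log(2\pi e\,\E\|\bZ\|_2^2/q),$ and $\E\|\bZ\|_2^2=\E\|\bQ\|_2^2+t.$
\end{proof}

The density bound will come from a theorem of Rudelson and Vershynin \cite{RV}, with the constant of Livshyts, Paouris and Pivovarov \cite{LPP}.

\begin{Lemma}[\cite{RV,LPP}]\label{L.density}
Let $W_1,\ldots,W_n$ be independent with densities bounded by $1/\delta,$ and let $\bb_j\in\R^q$ satisfy $\sum_j\bb_j\bb_j^\top=\bI_q.$ Then $\sum_j\bb_jW_j$ has a density bounded by $(\sqrt2/\delta)^q.$
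\end{Lemma}

\begin{proof}[Proof of Theorem \ref{T.compression}]
In case (i), let $f$ be the density of the absolutely continuous part of $\mu$ and let $p\nu$ be the measure with density $f\wedge1.$ In both cases we then have $\mu\geq p\nu,$ where $\nu$ has a density bounded by some $1/\delta.$ The variance of $\nu$ is at least $\delta^2/12$ and at most $1/p.$ In particular, $p\delta^2\leq12.$ Fix $A\in\R^{r\times d}$ with columns $\ba_1,\ldots,\ba_d,$ and fix $\zeta\in(0,1/2].$

\emph{Step 1: Random labels.} Construct i.i.d.\ pairs $(B_j,X_j)$ such that $B_j$ is Bernoulli$(p)$ and $X_j$ has distribution $\nu$ given $B_j=1.$ Independently of these, let $\mS$ contain each index independently with probability $\zeta.$ Put $\mM=\{j\notin\mS:B_j=1\}.$ We call the indices in $\mS$ signals and those in $\mM$ masks. The labels of different indices are independent. Given $(\mS,\mM),$ the coordinates of $\bX$ are independent, signals have distribution $\mu$ and masks have distribution $\nu.$ Since $\mS$ is independent of $\bX,$ Jensen's inequality gives
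\begin{equation}\label{eq.split}
    \zeta\,\E\big\|\E[\bX|A\bX]\big\|_2^2=\E\sum_{j\in\mS}\E[X_j\,|\,A\bX,\mS]^2\leq\E\sum_{j\in\mS}\E[X_j\,|\,A\bX,\mS,\mM]^2.
\end{equation}

\emph{Step 2: Few signals stand out from the masks.} We use the leave-one-out argument for leverage scores from \cite{Cohen}. Let
\begin{equation*}
    \Gamma=\sum_{i\in\mM}\ba_i\ba_i^\top,\qquad\Gamma_j=\sum_{i\in\mM\setminus\{j\}}\ba_i\ba_i^\top.
\end{equation*}
Put $t_j=\ba_j^\top\Gamma_j^+\ba_j$ if $\ba_j$ lies in the range of $\Gamma_j,$ and $t_j=\infty$ otherwise. For $j\in\mM,$ the Sherman--Morrison formula gives $\ba_j^\top\Gamma^+\ba_j=t_j/(1+t_j),$ where the right hand side is read as one if $t_j=\infty.$ The sum of these numbers over $\mM$ is the rank $q\leq r$ of $\Gamma.$ Since $t_j$ is independent of the label of $j,$
\begin{equation*}
    \E\sum_{j\in\mS}\frac{t_j}{1+t_j}=\frac{\zeta}{(1-\zeta)p}\,\E\sum_{j\in\mM}\frac{t_j}{1+t_j}\leq\frac{\zeta r}{(1-\zeta)p}.
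\end{equation*}
Let $\mS_1=\{j\in\mS:t_j>1/\zeta\},$ $\mS_0=\mS\setminus\mS_1$ and $t=\sum_{j\in\mS_0}t_j.$ On $\mS_1$ we have $1\leq(1+\zeta)t_j/(1+t_j),$ and on $\mS_0$ we have $t_j\leq(1+1/\zeta)t_j/(1+t_j).$ Together with $(1+\zeta)/(1-\zeta)\leq1+4\zeta\leq3,$ this yields
\begin{equation}\label{eq.counts}
    \E|\mS_1|\leq\frac{(1+4\zeta)\zeta r}{p},\qquad\E[t]\leq\frac{3r}p.
\end{equation}

\emph{Step 3: The other signals are hidden.} Condition on $(\mS,\mM).$ Each index in $\mS_1$ contributes at most $\E[X_1^2]=1$ to the right hand side of \eqref{eq.split}. The contribution of $\mS_0$ can only increase if we also reveal all $X_i$ with $i\notin\mS_0\cup\mM.$ These coordinates are independent of the remaining ones and can be subtracted from $A\bX.$ What is left is $\sum_{j\in\mS_0\cup\mM}\ba_jX_j,$ and all these $\ba_j$ lie in the range of $\Gamma.$

If $q=0,$ the contribution of $\mS_0$ is zero. Otherwise, identify the range of $\Gamma$ with $\R^q$ and put $\bb_j=\Gamma^{-1/2}\ba_j.$ The remaining observation is equivalent to
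\begin{equation*}
    \bZ=\sum_{j\in\mS_0}\bb_jX_j+\bQ,\qquad\bQ=\sum_{j\in\mM}\bb_j\Big(X_j-\int x\,d\nu(x)\Big).
\end{equation*}
Here $\sum_{j\in\mS_0}\|\bb_j\|_2^2=t$ and $\sum_{j\in\mM}\bb_j\bb_j^\top=\bI_q.$ By Lemma \ref{L.density}, the assumptions of Lemma \ref{L.mask} hold with $M=\sqrt2/\delta.$ Moreover, $\E\|\bQ\|_2^2\leq q/p.$

For (i), take $r=2$ and $\zeta=1/2.$ Since $\nu\leq\mu/p$ has a finite fourth moment, $\E\|\bQ\|_2^4$ is bounded in terms of $\mu.$ By Lemma \ref{L.mask}(a), the right hand side of \eqref{eq.split} is at most $\E|\mS_1|+C(1+\E[t]).$ Now (i) follows from \eqref{eq.counts}.

For (ii), Lemma \ref{L.mask}(b) bounds the contribution of $\mS_0$ by
\begin{equation*}
    K^2q\log\Big(\frac{4\pi e}{p\delta^2}\Big(1+\frac{pt}q\Big)\Big)\leq K^2r\log\Big(\frac{4\pi e}{p\delta^2}\Big(1+\frac{pt}r\Big)\Big).
\end{equation*}
We used that $4\pi e\geq p\delta^2$ and that $q\mapsto q\log(1+x/q)$ is increasing. By Jensen's inequality, \eqref{eq.counts} and $16\pi e<137,$ the expectation over the labels is at most $r\ell.$ Inserting this in \eqref{eq.split} gives
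\begin{equation*}
    \E\big\|\E[\bX|A\bX]\big\|_2^2\leq\frac rp\Big(1+4\zeta+\frac{p\ell}\zeta\Big).
\end{equation*}
For $\zeta=\frac12(1\wedge\sqrt{p\ell}),$ the bracket is at most $1+4\sqrt{p\ell}+2p\ell\leq(1+2\sqrt{p\ell})^2.$
\end{proof}

\subsection{Proof of Theorem \ref{T.rates}}

The zero estimator shows that $\mR_k(m)\leq1.$ By \eqref{eq.lower}, $\mR_k(m)$ is at least a constant multiple of $1\wedge d^2/(k\Lambda_{m+1}),$ and $\liminf_kk\mR_k(m)\geq d^2/\Lambda_{m+1}.$ All lower bounds in (i)--(iii) follow by inserting $\Lambda_{m+1}\leq d$ and the bounds of Theorem \ref{T.compression}.

For the upper bounds, let $\mA$ consist of the atoms of $\mu$ and their negatives, and let $p_c=\PP(X_1\notin\mA).$ As the coordinates are independent and centered, the matrices $\E[N\bX\bX^\top]$ and $\E[\|\bX\|_2^2\bX\bX^\top]$ are diagonal. Their diagonal entries are at most $1+p_cd$ and $d+\E[X_1^4],$ respectively. Theorem \ref{T.upper} applies with $s=1+p_cd,$ $\kappa=1+\E[X_1^4]/d,$ $\btheta_0=0$ and $\rho=1.$ It gives
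\begin{equation*}
    \mR_k(m)\leq(1+\kappa)\frac Tk\leq120(1+\kappa)\frac dk\Big(1+\frac{p_cd}m\Big).
\end{equation*}
This proves the rates in (i), and also in (ii), where $p_c=p.$

If $\mu$ is discrete, then for almost every $\bv$ the map $\bx\mapsto\bv^\top\bx$ is injective on the countable set $\mA^d.$ Its inverse, extended by zero, is an odd decoder with $\hX=\bX.$ Lemma \ref{L.sgd} with $\lambda=1$ and $a=d$ gives $\limsup_kk\mR_k(1)\leq d.$ This completes (i).

For (iii), apply the digit decoder to $m$ disjoint lists of $n=\lfloor d/m\rfloor$ coordinates. For one such list $\bW,$ independence gives
\begin{equation*}
    \E\big\|\bW-h_1(\bW)-h_2(\bW)\big\|_2^2=n-\sum_{i=1}^n(1-p)^{i-1}.
\end{equation*}
The conditional expectation minimizes the mean squared error, and $\E\|\E[\bX|A\bX]\|_2^2=d-\E\|\bX-\E[\bX|A\bX]\|_2^2.$ Lemma \ref{L.digits} therefore implies $\Lambda_m\geq m(1-(1-p)^n)/p.$ The upper bound in (iii) follows from Theorem \ref{T.reduction}.
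\qed

\subsection{Proof of Theorem \ref{T.blur}}

The marginal is $1$-sub-Gaussian and its density is bounded by $1/\delta.$ By \eqref{eq.compression} with $p=1,$ we have $\Lambda_{m+1}\leq d\wedge Cm\log(e/\delta)$ for a universal constant $C.$ The lower bound follows from \eqref{eq.lower}.

For the upper bound, let $n=d\wedge(1\vee\lfloor\log_4(1/\delta)\rfloor).$ Choose $m\wedge\lfloor d/n\rfloor$ disjoint lists of $n$ coordinates uniformly at random and use one tangent for each list. Together they cover $n'\geq mn\wedge d/2$ coordinates. Set $\hX$ equal to zero outside the lists. If $n=1,$ measure the selected coordinates directly and copy them into $\hX.$

If $n\geq2,$ then $\delta\leq4^{-n}.$ Let $\bW$ be one of the lists and $\bU$ its vector of signs $U_j.$ The tangent with entries $2^{i-1}/\sqrt{1-\delta^2}$ measures $\sum_i2^{i-1}U_i$ plus a centered normal variable with variance at most
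\begin{equation*}
    \frac{\delta^24^n}{3(1-\delta^2)}\leq\frac25\,4^{-n}.
\end{equation*}
Different sign vectors give different odd integers $\sum_i2^{i-1}U_i.$ Let $\widehat\bU$ be the sign vector whose integer is closest to the measurement. Ties have probability zero, and we put $\widehat\bU=0$ in that case, so that the decoder is odd. By Chebyshev's inequality, $\E\|\widehat\bU-\bU\|_2^2\leq4n\cdot\frac25\,4^{-n}\leq1/5.$ For unit vectors $\be\in\R^n,$ the Cauchy--Schwarz inequality then gives
\begin{equation*}
    \E\big[(\be^\top\widehat\bU)(\be^\top\bW)\big]\geq\sqrt{1-\delta^2}-5^{-1/2}\geq1/2.
\end{equation*}
Copy $\widehat\bU$ into the corresponding coordinates of $\hX.$

Given the lists, the reconstruction of one list is independent of all other covariates, which are centered. In both cases, \eqref{eq.conditions} therefore holds with $\lambda=n'/(2d),$ $a=n'$ and $b=3n',$ where we used $\E[X_1^4]\leq3$ for $n=1.$ Lemma \ref{L.sgd} yields $\mR_k(m)\leq24d^2/(n'k).$ Since $n'\asymp d\wedge m\log(e/\delta)$ and $\mR_k(m)\leq 1,$ the result follows.
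\qed

\subsection{Proof of Theorem \ref{T.singular}}

(i) By Theorem \ref{T.reduction} and $\Lambda_2\leq d,$ it suffices to show that $\Lambda_1=d.$ This means that $\bX$ can be approximated arbitrarily well in $L^2$ by a function of one linear measurement. We argue by induction on $d,$ the case $d=1$ being clear.

By symmetry, there are $t_n\to\infty$ with $|\E\cos(t_nX_1)|\to1.$ Then $\E\sin^2(t_nX_1)\to0.$ With $h_n=\pi/t_n,$ it follows that $\dist(X_1,h_n\mathbb{Z})/h_n\to0$ in probability. Choose $\gamma_n\downarrow0$ so slowly that also $\dist(X_1,h_n\mathbb{Z})/(\gamma_nh_n)\to0$ in probability.

Let $\bX'=(X_2,\ldots,X_d)^\top$ and $\zeta>0.$ By the induction hypothesis, there are $\bv$ and $g$ with $\E\|g(\bv^\top\bX')-\bX'\|_2^2<\zeta.$ By density in $L^2,$ we can take $g$ bounded and continuous. Measure $Z_n=X_1+\gamma_nh_n\bv^\top\bX'$ and let $[Z_n]$ be a closest point in $h_n\mathbb{Z}.$ Then $Z_n\to X_1$ in $L^2$ and $(Z_n-[Z_n])/(\gamma_nh_n)\to\bv^\top\bX'$ in probability. Estimate $X_1$ by $Z_n$ and $\bX'$ by $g((Z_n-[Z_n])/(\gamma_nh_n)).$ By bounded convergence, the mean squared error is below $\zeta$ for large $n.$

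(ii) The upper bound follows from Theorem \ref{T.upper} with $s=d.$ By \eqref{eq.lower}, it remains to bound $\Lambda_2$ uniformly in $d.$ We use two known results.
\begin{enumerate}
    \item[(F1)] For almost every $\omega,$ there are $c,C>0$ with $|\widehat\mu(t)|\leq C|t|^{-c}$ for all $t\neq0.$ This is the Erd\H{o}s--Kahane theorem \cite{Erdos,Kahane}, see also \cite{Shmerkin}.
    \item[(F2)] Call $\ba_j^\top(\sum_i\ba_i\ba_i^\top)^+\ba_j$ the leverage of $\ba_j$ in the family $\ba_1,\ldots,\ba_d\in\R^r.$ For every such family and every $\alpha>0,$ there are weights $w_j\in[0,1],$ at most $r/\alpha$ of which differ from one, such that all leverages in the family $(w_j\ba_j)_j$ are at most $\alpha.$ This is the reweighting lemma of \cite{Cohen}.
\end{enumerate}
Fix $\omega$ as in (F1). The ratio $-\log|\widehat\mu(t)|/\log(1+t^2)$ tends to $1/2$ at zero and has a positive lower limit at infinity. It is bounded away from zero on compact subsets of $\R\setminus\{0\},$ because $\mu$ has no atoms. Hence there is a $\gamma\in(0,1]$ with $|\widehat\mu(t)|\leq(1+t^2)^{-\gamma}$ for all $t.$ Put $\tau=\gamma/8.$

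Let $A\in\R^{2\times d}$ have columns $\ba_j.$ Apply (F2) with $\alpha=\omega^2\tau$ and round each positive weight down to a power of $\omega.$ Weights equal to one are unchanged, and all leverages are now at most $\tau.$ By self-similarity, $X_j=P_j+w_jX_j',$ where $P_j$ collects the leading terms of the series and $X_j'\sim\mu$ is independent of $P_j.$ For $w_j=1$ we have $P_j=0.$ For $w_j=0$ we take $P_j=X_j$ and an independent $X_j'.$ Revealing all $P_j$ gives
\begin{equation}\label{eq.reweight}
    \E\big\|\E[\bX|A\bX]\big\|_2^2\leq\frac2{\omega^2\tau}+\E\Big\|\E\Big[(X_j')_{j\leq d}\,\Big|\,\sum_jw_j\ba_jX_j'\Big]\Big\|_2^2.
\end{equation}
If all $w_j\ba_j$ vanish, we are done. Otherwise, a linear change of coordinates on their span turns them into vectors $\bb_j\in\R^q,$ $q\leq2,$ with $\sum_j\bb_j\bb_j^\top=\bI_q$ and $\|\bb_j\|_2^2\leq\tau.$ For independent uniform signs, the squared Frobenius norm of $\sum_j\pm\bb_j\bb_j^\top$ has mean $\sum_j\|\bb_j\|_2^4\leq2\tau\leq1/4.$ So the indices can be split into two sets, over each of which the sum of $\bb_j\bb_j^\top$ is $\succeq\bI_q/4.$

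Let $\mM$ be one of the two sets and $\mS$ the other. Change coordinates once more such that $\sum_{j\in\mM}\bb_j\bb_j^\top=\bI_q.$ Afterwards, $\|\bb_j\|_2^2\leq4\tau$ and $\sum_{j\in\mS}\|\bb_j\|_2^2\leq8.$ For $\by\in\R^q,$ the numbers $x_j=(\by^\top\bb_j)^2,$ $j\in\mM,$ sum to $\|\by\|_2^2$ and are at most $4\tau\|\by\|_2^2.$ Concavity of the logarithm gives $\sum_j\log(1+x_j)\geq(4\tau)^{-1}\log(1+4\tau\|\by\|_2^2).$ The characteristic function of $\bQ=\sum_{j\in\mM}\bb_jX_j'$ is therefore bounded in absolute value by
\begin{equation*}
    \prod_{j\in\mM}(1+x_j)^{-\gamma}\leq\big(1+4\tau\|\by\|_2^2\big)^{-2}.
\end{equation*}
This is integrable on $\R^q,$ so $\bQ$ has a density bounded in terms of $\omega.$ Its fourth moment is bounded as well. By Lemma \ref{L.mask}(a), the indices in $\mS$ contribute at most a constant depending on $\omega$ to the last term of \eqref{eq.reweight}. Exchanging the roles of the two sets completes the proof.
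\qed

\end{document}
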